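# On the number of factors that can be counted in large dimensional time series with unknown, serially dependent and heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weak factors can be counted in a panel of $p$ time series of length $n$ when $p/n\to y\in(0,\infty)$. The error series are mutually independent, and each has its own unknown law, drawn together with its loading from a fixed distribution. These laws are stationary and uniformly exponentially mixing, may have infinite variance, and have a location score with bounded spectral density. We split the factor space into irreducible blocks and give each block a strength, the squared norm of an explicit operator built from that spectral density. Let $k^*$ be the total dimension of the blocks of strength above $y$. Under fourth-moment conditions on the loadings and factors and a short-memory condition on the factors, we construct one estimator, requiring no knowledge of the model, that lies between $k^*$ and the true number of factors with probability tending to one. Conversely, suppose that the factors are Gaussian, the loadings are centered Gaussian given the error law, the errors are invertible linear processes with smooth innovation densities (Student and Cauchy included), and no strength equals $y$. Then the data are contiguous to a model with $k^*$ factors, so no estimator that avoids overestimation can count more.

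## 1. Introduction

Suppose that we observe $p$-dimensional vectors

$$\mathbf y_i=\mathbf B\mathbf f_i+\boldsymbol\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\{\mathbf f_i\}$ is a latent stationary sequence in $\mathbb R^k$ and the errors $\{\boldsymbol\epsilon_i\}$ absorb the mean. The aim is to determine $k$. When $\mathbf B^t\mathbf B$ diverges, consistent estimators were given by Bai and Ng (2002), Hallin and Liška (2007) and Lam and Yao (2012). We treat the regime in which $\mathbf B^t\mathbf B$ stays bounded and $p/n\to y$, so that some factors may be too weak to be seen.

Long, Li and Lin (2022) found the limiting singular value distribution and the limit of the largest singular value of the lag-$\tau$ sample auto-correlation matrix of white errors. They were motivated by two questions: whether combining lags improves inference on $k$, and how to cope with heterogeneity among the series. We study both at the level of arbitrary estimators. The series may differ in scale, in serial dependence and in distribution, and none of these is known.

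The answer involves the *information spectrum* $\mathcal I_\theta(\omega)$ of an error law $\theta$, by which we mean the spectral density of its location score. For an autoregression with polynomial $a$ and innovations of Fisher information $I$, it is $I|a(e^{\mathrm i\omega})|^2$. Take one factor with spectral density $F$, and let $V(\theta)/p$ be the mean square loading of the series with error law $\theta$. Under the assumptions of Section 2, the factor can be counted when the integral operator with kernel

$$V(\theta)\,\mathcal I_\theta(\omega)\,F(\omega)\tag{1.2}$$

has squared norm above $y$. Several factors are counted in blocks, and a block above the threshold is counted in full even if some of its factors are arbitrarily weak (Theorem 2.1). For Gaussian factors and loadings and smooth linear errors, blocks below the threshold cannot be counted by any method (Theorem 2.2). In that class the threshold is therefore exact for each distribution of the errors, and not knowing this distribution does not change it.

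The closest results on the number of weak factors concern outlying eigenvalues of a given matrix. They build on the phase transition of Baik, Ben Arous and Péché (2005) and Baik and Silverstein (2006). Onatski (2010) used the sample covariance matrix. Li, Wang and Yao (2017) located the transition for the lag-one auto-covariance matrix with independent errors of equal variance. Fan, Guo and Zheng (2022) found the minimal strength for methods that separate the eigenvalues of the correlation matrix. Onatski, Moreira and Hallin (2013) proved contiguity below the transition for i.i.d. Gaussian observations. Weighting, pooling of lags and robustness to heavy tails have been studied in terms of consistency, rates and efficiency by Breitung and Tenhofen (2011), Lyu and Yuan (2025), Zhao and Chen (2026) and Cen, Yan and Cho (2026).

A second line of work concerns detection and recovery in spiked matrices with independent noise entries. The role of Fisher information was found by Lesieur, Krzakala and Zdeborová (2015) and Perry et al. (2018). See Jung, Chung and Lee (2021) for rectangular matrices and Montanari, Ruan and Yan (2018) for an unknown common noise law. Operator norm thresholds for inhomogeneous noise appear in Guionnet et al. (2022), Mergny, Ko and Krzakala (2024) and De and Kunisky (2025). Thresholds for several correlated spikes appear in Rossetti and Reeves (2023), who use completely positive maps, in Yang, Sen and Lu (2026), and in Du, Hu and Lepsveridze (2026), whose two-view methods adapt to unknown parameters. Our operator is of the same family. What is new here is the exact count, together with serially dependent errors whose unknown laws vary across the panel.

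We borrow several tools. Sums over self-avoiding paths were used for spiked models by Hopkins and Steurer (2017) and, with heavy tails, by Ding, Hopkins and Steurer (2020). Auto-covariances of trigonometric transforms of a series were used by Hong (1999). The converse follows the conditioned second moment method of Perry et al. (2018). The main new step is Lemma 3.1, which produces a projection of rank at least $k^*$ from path sums with arbitrarily small noise.

Section 2 states the results and compares them with what auto-correlation matrices can achieve. Section 3 contains the proofs.

## 2. Main results

### 2.1. Preliminary

The superscript $t$ denotes transposition, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Integrals in $\omega$ are over $[-\pi,\pi]$ with total mass one. Let $T$ be the shift on $\mathbb R^{\mathbb Z}$, $(T\epsilon)_i=\epsilon_{i+1}$. A *test function* on $\mathbb R^{\mathbb Z}$ depends on finitely many coordinates and is bounded, with bounded first and second derivatives.

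Write $p^{-1/2}\beta_j^t$ for the $j$th row of $\mathbf B$, so that $y_{ij}=p^{-1/2}\beta_j^t\mathbf f_i+\epsilon_{ij}$. Below, $M<\infty$ and $\delta\in(0,1]$ are unknown constants.

- **Assumption (A).** The triples $(\theta_j,\beta_j,(\epsilon_{ij})_{i\in\mathbb Z})$ are i.i.d. copies of a fixed triple $(\theta,\beta,\epsilon)$. Here $\theta$ is a random stationary law on $\mathbb R^{\mathbb Z}$ whose strong mixing coefficient at lag $h$ is at most $Me^{-\delta h}$. Given $(\theta,\beta)$, the series $\epsilon$ has law $\theta$. Moreover $E|\beta|^4<\infty$ and $E\beta\beta^t=\mathbf I_k$.

- **Assumption (B).** The number $k\ge0$ is fixed, and $p/n\to y\in(0,\infty)$.

- **Assumption (C).** The factors are centered, strictly stationary and independent of the triples, with $E|\mathbf f_0|^4<\infty$. The matrices $\mathbf\Gamma_\tau=E\mathbf f_0\mathbf f_\tau^t$ are absolutely summable and $\mathbf\Gamma_0$ is invertible. For each $\tau$, $n^{-1}\sum_{i\le n}\mathbf f_i\mathbf f_{i+\tau}^t=\mathbf\Gamma_\tau+O_P(n^{-\delta})$.

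- **Assumption (D).** There is a square integrable function $S$ of $\epsilon$, the *score*, such that $E_\theta[\partial\psi/\partial\epsilon_0]=E_\theta[S\psi]$ almost surely for every test function $\psi$. Under $\theta$, the sequence $S_i=S\circ T^i$ has a spectral density $\mathcal I_\theta(\omega)\le M$.

The condition $E\beta\beta^t=\mathbf I_k$ is a normalization. No moment of the errors is required. Since $\theta$ is ergodic, it is almost surely a function of $\epsilon$ and generates the shift-invariant $\sigma$-field.

The basic example is that of *linear errors*:

$$\epsilon_i=\mu+\sum_{l\ge0}c_l\eta_{i-l},\qquad a(z)=\sum_{l\ge0}a_lz^l=\Big(\sum_{l\ge0}c_lz^l\Big)^{-1},\qquad |a_l|+|c_l|\le Me^{-\delta l}.\tag{2.1}$$

Here the $\eta_i$ are i.i.d. with an absolutely continuous density $g$, $E_\theta|\eta_0|^\delta\le M$, and $I_\theta=\int g'^2/g\le M$. All of $\mu$, $a$ and $g$ may depend on $\theta$. By Lemma 3.4 these errors satisfy the mixing condition and (D), after a change of constants, with

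$$\mathcal I_\theta(\omega)=I_\theta\,|a(e^{\mathrm i\omega})|^2.\tag{2.2}$$

Put $\mathbf F(\omega)=\sum_\tau\mathbf\Gamma_\tau e^{-\mathrm i\tau\omega}$ and $\mathbf V(\theta)=E[\beta\beta^t\mid\theta]$. Call a subspace of $\mathbb R^k$ *invariant* if it is preserved by every $\mathbf\Gamma_\tau$ and almost surely by $\mathbf V(\theta)$. This family of matrices is closed under transposition. Hence $\mathbb R^k$ is an orthogonal sum of minimal invariant subspaces, which we call *blocks*.

For a complex $k\times k$ matrix function $\mathbf Q(\omega)$, define

$$(\mathcal T\mathbf Q)(\theta)=\int\mathcal I_\theta(\omega)\,\mathbf V(\theta)^{1/2}\mathbf F(\omega)^{1/2}\,\mathbf Q(\omega)\,\mathbf F(\omega)^{1/2}\mathbf V(\theta)^{1/2}\,d\omega.\tag{2.3}$$

This is a bounded operator from $L^2(d\omega)$ to $L^2$ of the distribution of $\theta$, with the Frobenius norm on matrices. Let $\mathcal T_{\mathcal V}$ be its restriction to matrices acting on a block $\mathcal V$. The *strength* of $\mathcal V$ and the number $k^*$ are

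$$\rho(\mathcal V)=\|\mathcal T_{\mathcal V}\|^2,\qquad k^*=\sum_{\mathcal V:\ \rho(\mathcal V)>y}\dim\mathcal V.\tag{2.4}$$

The blocks are unique up to orthogonal equivalence, so $k^*$ does not depend on the decomposition. For $k=1$, $\mathcal T$ has the kernel (1.2).

### 2.2. An estimator of the number of factors

**The dictionary.** Let $\psi_1(\epsilon)=\arctan\epsilon_0-\arctan\epsilon_1$. Let $\psi_2,\psi_3,\dots$ list all functions $\chi-\chi\circ T$, where $\chi$ is the sine or cosine of a finite sum $\sum_it_i\epsilon_i$ with rational coefficients. Allowing repetitions, order the list so that $\psi_l$ depends only on coordinates in $[-l,l]$ and has $\sum_i|t_i|\le l$. Note that $E_\theta\psi_l=0$ for every stationary $\theta$.

A *letter* is an ordered pair $\alpha=(u,v)$ of dictionary functions, and $\alpha_0=(\psi_1,\psi_1)$. A *word* is a nonempty finite string of letters. A *polynomial* $x$ is a finite real combination of words, and $|x|$ is the Euclidean norm of its coefficients. Polynomials are multiplied by concatenating words.

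Set

$$r=\lceil(\log n)^{1/3}\rceil,\qquad\lambda=e^{\sqrt r},\qquad L=(\log n)^2,$$

and let $\ell$ be the largest integer with $\ell^{2\ell+1}\le r^{1/3}$. Let $\mathcal P$ be the span of the words of length at most $\ell$ that use only $\psi_1,\dots,\psi_\ell$. Define

$$\mathcal E=\operatorname{span}\{x(\alpha_0x)^{r-1}:x\in\mathcal P\}.$$

The map $x\mapsto x(\alpha_0x)^{r-1}$ is a polynomial map of degree $r$ in at most $r^{1/3}$ real variables. Therefore

$$\dim\mathcal E\le(r+1)^{r^{1/3}}=\lambda^{o(1)}.\tag{2.5}$$

For large $n$, the words occurring in $\mathcal E$ have length at most $\sqrt{\log n}$, and there are $n^{o(1)}$ of them.

**The matrices.** For the $j$th series $y_{\cdot j}$ and a letter $\alpha=(u,v)$, let

$$(\mathbf M_j^\alpha)_{ab}=\frac1n\,u(T^ay_{\cdot j})\,v(T^by_{\cdot j})\,\mathbf 1\{|a-b|>L\},\qquad\ell<a,b\le n-\ell.$$

Divide the series into two groups $\mathcal G_1,\mathcal G_2$ of size $p_1=\lfloor p/\log n\rfloor$ and a group $\mathcal G_0$ of size $p_0=p-2p_1$. For a word $w=\alpha_1\cdots\alpha_m$, put

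$$\mathbf Z(w)=\frac{p^m}{(p_0)_m}\sum_{\substack{j_1,\dots,j_m\in\mathcal G_0\\ \text{distinct}}}\mathbf M_{j_1}^{\alpha_1}\cdots\mathbf M_{j_m}^{\alpha_m},\qquad \mathbf A_s=\frac p{p_1}\sum_{j\in\mathcal G_s}\mathbf M_j^{\alpha_0}\quad(s=1,2),$$

where $(p_0)_m$ is the falling factorial. Extend $\mathbf Z$ linearly to polynomials. Apart from the deleted band, each matrix multiplication forms a lagged sample cross-covariance of two transformed series.

**The estimator.** Writing $\mathbf Z=\mathbf Z(x)$, let

$$\hat\kappa=\sup_{x\in\mathcal E}\Big\{2\operatorname{tr}(\mathbf A_1\mathbf Z)-\operatorname{tr}(\mathbf A_1\mathbf Z\mathbf A_2\mathbf Z^t)-\frac\lambda n\|\mathbf Z\|_F^2-n^{-1/4}|x|^2\Big\}.\tag{2.6}$$

This is the supremum of a quadratic function on a linear space. Let $\hat k$ be the integer nearest to $\hat\kappa$, with $\hat k=0$ if $\hat\kappa=\infty$.

**Theorem 2.1.** *Under Assumptions (A)–(C), $P(\hat k\le k)\to1$. If (D) also holds, then*

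$$P(k^*\le\hat k\le k)\to1.$$

*In particular, $\hat k$ is then consistent whenever every block has strength above $y$.*

*Remark.* The estimator needs no bound on $k$ and no model for the errors. The first two terms of (2.6) estimate $2\operatorname{tr}\mathbf X-\|\mathbf X\|_F^2$ for a $k\times k$ matrix $\mathbf X$ that is linear in $x$. This quantity never exceeds $k$, and it equals the rank when $\mathbf X$ is an orthogonal projection. The tuning sequences are chosen for the proof, and we make no claim about performance at practical sample sizes.

### 2.3. Optimality

- **Assumption (E).** The factors are Gaussian. Given $\theta$, the loading $\beta$ is $N(0,\mathbf V(\theta))$, with $\|\mathbf V(\theta)\|\le M$. The errors are linear as in (2.1), $g$ is positive, and the derivatives of $\log g$ of orders two, three and four are bounded by $M$.

The condition on $g$ covers the normal, logistic and all Student densities, including the Cauchy density.

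Let $P_n$ be the law of $(\mathbf y_1,\dots,\mathbf y_n)$. Let $P_n^*$ be the law obtained by projecting $\mathbf f_i$ and $\beta_j$ on the sum of the blocks of strength above $y$. It is a model with $k^*$ factors and the same errors, and it satisfies the same assumptions.

**Theorem 2.2.** *Suppose that Assumptions (A)–(E) hold and that no block has strength exactly $y$. Then $P_n$ is contiguous to $P_n^*$: for any events $\mathcal C_n$, $P_n^*(\mathcal C_n)\to0$ implies $P_n(\mathcal C_n)\to0$. Consequently:*

1. *Every estimator $\tilde k$ with $P_n^*(\tilde k>k^*)\to0$ satisfies $P_n(\tilde k>k^*)\to0$.*
2. *The estimator of Section 2.2 satisfies $P_n(\hat k=k^*)\to1$.*

*Remark.* The proof gives contiguity even when $\theta_1,\dots,\theta_p$ are observed. For other laws of the loadings or factors, such as loadings with nonzero mean, more than $k^*$ factors may be countable. We do not treat strength exactly $y$, cross-sectionally dependent errors, or the converse for nonlinear errors.

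### 2.4. Comparison with sample auto-correlation matrices

For a single factor, write $\gamma_\tau$ for its auto-covariances.

**The gain from lags.** Let all errors be i.i.d. with Fisher information $I$. Then $\mathcal T\mathcal T^*$ is the map $\mathbf Q\mapsto I^2\sum_\tau\mathbf\Gamma_\tau\mathbf Q\mathbf\Gamma_\tau^t$, and a single factor has strength

$$\rho=I^2\sum_{\tau\in\mathbb Z}\gamma_\tau^2.$$

For standard normal errors $I=1$, and the lag-zero outlier condition is $\gamma_0^2>y$. For an AR(1) factor with coefficient $\phi$, using all lags divides the required ratio $n/p$ by $(1+\phi^2)/(1-\phi^2)$. This is about $9.5$ at $\phi=0.9$. For standard Cauchy errors the same formula for $\rho$ holds with $I=1/2$.

**Lags help even for a white factor.** Let the errors be Gaussian AR(1) series of unit variance, with coefficient $\phi$ or $-\phi$ with equal probability. For a white factor, (1.2) equals $\gamma_0(1+\phi^2\mp2\phi\cos\omega)/(1-\phi^2)$. This kernel has rank two, and

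$$\rho=\gamma_0^2\Big(\frac{1+\phi^2}{1-\phi^2}\Big)^2.$$

The strength exceeds $\gamma_0^2$ for $\phi\ne0$, although the factor contributes nothing to the population auto-covariances at nonzero lags.

**Arbitrarily weak factors can be counted.** Let $\mathbf f_i=(s_1z_i,s_2z_{i-1})^t$, where $z$ is standard Gaussian white noise and $s_1s_2\ne0$, and take i.i.d. errors. There is one block, of strength $I^2(s_1^4+s_2^4)$. If $I^2s_1^4>y$, both factors are counted for every fixed $s_2\ne0$.

**Self-normalization can lose a factor.** Let $y_{ij}=\sigma_j(p^{-1/2}\xi_jf_i+z_{ij})$. Here $f$ is Gaussian, the $\xi_j$ and $z_{ij}$ are independent standard normal variables, and $\sigma_j=1+\arctan|\xi_j|$. The kernel (1.2) is $\xi^2F(\omega)$, so $\rho=3\sum\gamma_\tau^2$. On the other hand, the sample auto-correlation matrices at all lags are those of the model with $\sigma_j=1$.

Suppose that $\sum\gamma_\tau^2<y<3\sum\gamma_\tau^2$. Then $\hat k\to1$ in probability by Theorem 2.1. By Theorem 2.2, no procedure based on the auto-correlation matrices consistently distinguishes these data from Gaussian white noise.

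## 3. Proofs

Section 3.1 attaches a signal matrix and a noise norm to each polynomial, and finds polynomials whose signal is a projection and whose noise is small. Section 3.2 shows that these two quantities describe $\mathbf Z(x)$. The theorems are proved in Sections 3.3 and 3.4. Constants $C$ may depend on the model and may change from line to line.

### 3.1. A projection with small noise

Assume (A), (C) and (D). An *instrument* is a square integrable function $u$ of $\epsilon$ such that $E_\theta u=0$ and $(u\circ T^i)$ has, under $\theta$, a spectral density bounded by a nonrandom constant. Instruments form a linear space. It contains the dictionary, by mixing. It also contains $\phi(\theta)S_\tau$ for bounded measurable $\phi$, by (D).

Define cross-spectral densities by

$$E_\theta[u\cdot v\circ T^\tau]=\int e^{\mathrm i\tau\omega}G_\theta^{uv}(\omega)\,d\omega.$$

For any finite family of instruments, the matrix $(G_\theta^{uv}(\omega))_{u,v}$ is Hermitian and nonnegative almost everywhere. For a dictionary function $u$, (D) and stationarity give

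$$G_\theta^{uS}(\omega)=\sum_\tau E_\theta[\partial u/\partial\epsilon_\tau]\,e^{-\mathrm i\tau\omega}.\tag{3.1}$$

In particular $G_\theta^{\psi_1S}=h_\theta\zeta$, where $h_\theta=E_\theta(1+\epsilon_0^2)^{-1}>0$ and $\zeta(\omega)=1-e^{-\mathrm i\omega}$. Since $|G_\theta^{uS}|^2\le G_\theta^{uu}\mathcal I_\theta$, it follows that $\mathcal I_\theta>0$ almost everywhere. The matrix $\mathbf\Omega=E[h_\theta^2\mathbf V(\theta)]$ is positive definite.

For $m\ge1$ and independent copies $\theta_1,\dots,\theta_m$ of $\theta$, put

$$\mathbf\Phi=\zeta(\omega_0)\overline{\zeta(\omega_m)}\;\mathbf\Omega^{1/2}\mathbf F(\omega_0)\mathbf V(\theta_1)\mathbf F(\omega_1)\cdots\mathbf V(\theta_m)\mathbf F(\omega_m)\mathbf\Omega^{1/2}.$$

Let $w=(u_1,v_1)\cdots(u_m,v_m)$ and $w'=(u'_1,v'_1)\cdots(u'_m,v'_m)$ be words made of arbitrary instruments. Define

$$\mathbf X(w)=E\int\prod_{l=1}^mG_{\theta_l}^{Su_l}(\omega_{l-1})\,G_{\theta_l}^{v_lS}(\omega_l)\;\mathbf\Phi\;d\omega_0\cdots d\omega_m,\tag{3.2}$$

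$$\langle w,w'\rangle=y^m\,E\int\prod_{l=1}^mG_{\theta_l}^{u'_lu_l}(\omega_{l-1})\,G_{\theta_l}^{v_lv'_l}(\omega_l)\;d\omega_0\cdots d\omega_m.\tag{3.3}$$

Both are real, and we extend them linearly and bilinearly. If $x$ is homogeneous, meaning that all its words have one length, the integrand of $\langle x,x\rangle$ is nonnegative by the Schur product theorem. Put $N(x)=\langle x,x\rangle^{1/2}$ in that case. In general let $N(x)$ be the sum of $N$ over the homogeneous parts of $x$. This is a seminorm.

Inserting $\alpha_0$ between two words factorizes both integrands. With $C_0=\sqrt y\,\operatorname{ess\,sup}G^{\psi_1\psi_1}$, this gives

$$\mathbf X(x\alpha_0x')=\mathbf X(x)\mathbf X(x'),\qquad N(x\alpha_0x')\le C_0N(x)N(x').\tag{3.4}$$

Reversing the order of all instruments in every word transposes $\mathbf X$ and preserves $N$.

**Lemma 3.1.** *There is an orthogonal projection $\mathbf P$ of rank at least $k^*$ such that, for every $\varepsilon>0$, some polynomial $x$ over the dictionary has $\mathbf X(x)=\mathbf P$ and $N(x)<\varepsilon$.*

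*Proof.* **Step 1: approximation of the score.** The trigonometric functions $\chi$ span a dense subspace of $L^2(\epsilon)$. By the mean ergodic theorem, the dictionary therefore spans a dense subspace of $\{u\in L^2:E_\theta u=0\}$.

Fix all instruments of a word except one, say $u$. The other spectral densities are bounded, $E\|\mathbf V(\theta)\|^2<\infty$, and $E\int G_\theta^{uu}=Eu^2$. Hence $N(w)+\|\mathbf X(w)\|\le C(Eu^2)^{1/2}$, where $C$ depends on the fixed instruments. By multilinearity we can replace the instruments *one at a time* by combinations of dictionary functions. Thus each homogeneous polynomial over instruments can be approximated, in both $N$ and $\mathbf X$, by homogeneous polynomials over the dictionary.

Take $u_l=\phi_l(\theta)S_{\sigma_l}$ and $v_l=S_{\tau_l}$, and write

$$\kappa=\prod_{l=1}^m\phi_l(\theta_l)e^{\mathrm i\sigma_l\omega_{l-1}-\mathrm i\tau_l\omega_l},\qquad\mathcal D=\prod_{l=1}^m\mathcal I_{\theta_l}(\omega_{l-1})\mathcal I_{\theta_l}(\omega_l).$$

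Then (3.2) and (3.3) become

$$\mathbf X=E\int\kappa\,\mathcal D\,\mathbf\Phi,\qquad N^2=y^mE\int|\kappa|^2\mathcal D.\tag{3.5}$$

The same formulas hold for real combinations of these kernels. Such combinations are dense among the *admissible* kernels, by which we mean the square integrable functions that are conjugated when all frequencies change sign. Hence, for every admissible $\kappa$, the pair $(\mathbf X,N)$ in (3.5) is a limit of pairs coming from the dictionary. The entries of $\mathbf\Phi$ are admissible.

**Step 2: an ideal.** Let $\mathcal A$ be the set of all $\mathbf X(x)$ with $x$ over the dictionary. By (3.4) it is an algebra of matrices. It is closed under transposition, and its elements are block diagonal.

For $m=1$, multiplication by $\mathcal D\,\zeta(\omega_0)\overline{\zeta(\omega_1)}$ has dense range in the admissible kernels, because this function is bounded and nonzero almost everywhere. As $\mathcal A$ is finite dimensional, Step 1 shows that it contains all products $\tilde{\mathbf\Gamma}_\sigma\tilde{\mathbf V}_\phi\tilde{\mathbf\Gamma}_\tau$, where

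$$\tilde{\mathbf\Gamma}_\tau=\mathbf\Omega^{1/2}\mathbf\Gamma_\tau\mathbf\Omega^{1/2},\qquad\tilde{\mathbf V}_\phi=\mathbf\Omega^{-1/2}E[\phi(\theta)\mathbf V(\theta)]\,\mathbf\Omega^{-1/2}.$$

An algebra containing a positive definite matrix contains all its real powers. The choice $\phi=h_\theta^2$ gives $\tilde{\mathbf\Gamma}_0^2\in\mathcal A$, so $\mathcal A$ contains $\tilde{\mathbf\Gamma}_0^{-1}$ and hence every $\tilde{\mathbf\Gamma}_\tau$ and $\tilde{\mathbf V}_\phi$. The choice $\phi=1$ then gives $\mathbf\Omega^{-1}\in\mathcal A$. Thus $\mathcal A$ contains every $\mathbf\Gamma_\tau$ and every $E[\phi\mathbf V]$, and it acts irreducibly on each block.

For $\mathbf Y\in\mathcal A$ put $\bar N(\mathbf Y)=\inf\{N(x):\mathbf X(x)=\mathbf Y\}$. By (3.4), the null space $\mathcal J$ of this seminorm is a two-sided ideal, closed under transposition. Let $\mathbf P$ be the orthogonal projection on the sum of the ranges of its elements.

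If $(\mathbf Y_i)$ is a basis of $\mathcal J$, then $\mathbf P$ is a polynomial without constant term in $\sum_i\mathbf Y_i\mathbf Y_i^t$. Hence $\mathbf P\in\mathcal J$. Since $\mathbf P$ is block diagonal and its range is preserved by $\mathcal A$, it is zero or the identity on each block.

**Step 3: $\mathbf P$ is the identity on blocks of strength above $y$.** Suppose that $\mathbf P$ vanishes on a block $\mathcal V$, and restrict all matrices to $\mathcal V$. Every element of $\mathcal J$ vanishes there. Since $\bar N$ is a norm on the finite dimensional space $\mathcal A/\mathcal J$, we have $\|\mathbf X(x)|_{\mathcal V}\|\le CN(x)$ for all $x$.

This inequality passes to (3.5), with $C$ independent of $m$. Take for $\kappa$ the conjugate of each entry of $\mathbf\Phi$ in turn, and sum over the entries. We obtain

$$\big\langle\mathbf Q_0,(\mathcal T_{\mathcal V}^*\mathcal T_{\mathcal V})^m\mathbf Q_0\big\rangle=E\int\mathcal D\,\|\mathbf\Phi\|_F^2\le Cy^m,\qquad\mathbf Q_0=|\zeta|^2\mathbf F^{1/2}\mathbf\Omega\mathbf F^{1/2}.\tag{3.6}$$

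The equality follows by expanding (2.3).

Let $\mathbf Q=\mathbf F^{1/2}\mathbf Y\mathbf F^{1/2}$, where $\mathbf Y(\omega)$ is bounded, Hermitian and zero near $\omega=0$. Then $-c\mathbf Q_0\preceq\mathbf Q\preceq c\mathbf Q_0$ for some $c$. The operator $\mathcal R=(\mathcal T_{\mathcal V}^*\mathcal T_{\mathcal V})^m$ is self-adjoint and preserves nonnegative matrix functions. Therefore

$$0\le\langle c\mathbf Q_0+\mathbf Q,\mathcal R(c\mathbf Q_0-\mathbf Q)\rangle=c^2\langle\mathbf Q_0,\mathcal R\mathbf Q_0\rangle-\langle\mathbf Q,\mathcal R\mathbf Q\rangle.$$

Together with (3.6) for all $m$, this places $\mathbf Q$ in the spectral subspace of $\mathcal T_{\mathcal V}^*\mathcal T_{\mathcal V}$ for $[0,y]$. The closed span of these $\mathbf Q$ contains the range of $\mathcal T_{\mathcal V}^*$. Hence $\rho(\mathcal V)\le y$. It follows that $\operatorname{rank}\mathbf P\ge k^*$. ∎

### 3.2. Moments of the path sums

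This subsection uses only (A)–(C), except where (3.3) is quoted, and that formula does not involve the score. We condition on the factors and assume $\sum_{i\le n}|\mathbf f_i|^4\le n\log n$, which holds with probability tending to one. The series are then i.i.d., and $E$ denotes the conditional expectation.

Letters use only $\psi_1,\dots,\psi_\ell$, and words have length $m\le\sqrt{\log n}$. The symbol $K$ denotes a quantity $(\log n)^C$, with $C$ independent of the letters and words. Thus $m!\,K^m=n^{o(1)}$, and $p^m/(p_0)_m\to1$ uniformly.

For time indices $a,c$, define

$$\nu_a=1+\sum_{|\tau|\le\ell}|\mathbf f_{a+\tau}|,\qquad J_{ac}=\mathbf 1\{|a-c|\le L\},$$

$$D_{ac}=J_{ac}+\frac{\nu_a\nu_c}n,\qquad D'_{ac}=\frac{\nu_a+\nu_c}{\sqrt n}J_{ac}+\frac{\nu_a\nu_c}n.$$

Then $\sum_a\nu_a^4\le Kn$, $\|\mathbf D\|\le K$ and $\|\mathbf D'\|_F\le K$.

Let $\mathbf R_\theta^u$ be the matrix whose $a$th row is $\sum_\tau E_\theta[\partial u/\partial\epsilon_\tau]\,\mathbf f_{a+\tau}^t$. Dropping the index of the series, put $\bar{\mathbf M}^\alpha=pE\mathbf M^\alpha$ and $\mathbf W^\alpha=\mathbf M^\alpha-E\mathbf M^\alpha$.

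**Lemma 3.2.** *Let $\alpha=(u,v)$ and $\alpha'=(u',v')$, and write $\mathbf W=\mathbf W^\alpha$, $\mathbf W'=\mathbf W^{\alpha'}$.*

*(i) $\|\bar{\mathbf M}^\alpha\|_F\le K$, and*

$$\big\|\bar{\mathbf M}^\alpha-n^{-1}E[\mathbf R_\theta^u\mathbf V(\theta)(\mathbf R_\theta^v)^t]\big\|_F\le Kn^{-1/2}.$$

*(ii) $p\,|EW_{ab}W'_{cd}|\le Kn^{-1}(D_{ac}D_{bd}+D_{ad}D_{bc})$. Consequently, for fixed matrices $\mathbf Y,\mathbf Y'$,*

$$pE(\operatorname{tr}\mathbf Y\mathbf W)^2\le\frac Kn\|\mathbf Y\|_F^2,\qquad pE\|\mathbf Y\mathbf W\mathbf Y'\|_F^2\le\frac Kn\|\mathbf Y\|_F^2\|\mathbf Y'\|_F^2.\tag{3.7}$$

*(iii) Let $C_{ac}=E_\theta[u\circ T^a\cdot u'\circ T^c]$ and $C'_{bd}=E_\theta[v\circ T^b\cdot v'\circ T^d]$. Define*

$$\mathcal S(\mathbf Y)=pE[\mathbf W\mathbf Y\mathbf W'^t],\qquad\mathcal S^0(\mathbf Y)=\frac p{n^2}E[\mathbf C\operatorname{tr}(\mathbf Y^t\mathbf C')].$$

*As operators for the Frobenius norm, $\|\mathcal S^0\|\le K$ and $\|\mathcal S-\mathcal S^0\|\le Kn^{-1/2}$.*

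*Proof.* Write $E'$ for the expectation given $(\theta,\beta)$. Let $z_a,z_b,z_c,z_d$ be the values of $u,v,u',v'$ on the observed series shifted by $a,b,c,d$, respectively. Taylor's formula and $E_\theta u=0$ give

$$|z_a-u(T^a\epsilon)|+|E'z_a|\le\frac{K|\beta|\nu_a}{\sqrt n},\qquad\big|E'z_a-p^{-1/2}(\mathbf R_\theta^u\beta)_a\big|\le\frac{K|\beta|^2\nu_a^2}n.\tag{3.8}$$

The variables $z$ are bounded. By mixing, $E'$ factorizes across any gap longer than $L/3$, with error $O(n^{-20})$. Such errors are absorbed in all the bounds below.

For $|a-b|>L$ we may thus replace $E'z_az_b$ by $E'z_a\,E'z_b$. Part (i) follows from (3.8), because restoring the band costs at most

$$Kn^{-1}\Big(\sum_{a,b}J_{ab}\nu_a^2\nu_b^2\Big)^{1/2}\le Kn^{-1/2}$$

in Frobenius norm.

Considering $|a-c|\le L$ and $|a-c|>L$ separately, (3.8) also gives

$$|E'z_az_c|\le K(1+|\beta|^2)D_{ac},\qquad|E'z_az_c-C_{ac}|\le K(1+|\beta|^2)D'_{ac},\tag{3.9}$$

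and likewise for the other pairs.

Suppose that $|a-b|>L$ and $|c-d|>L$. Call two indices linked if their distance is at most $L/3$. No index is linked to two others, so the links form a subset of $\{ac,bd\}$ or of $\{ad,bc\}$. In the first case $E'z_az_bz_cz_d$ factorizes as $E'z_az_c\,E'z_bz_d$. Otherwise it factorizes as $E'z_az_d\,E'z_bz_c$, and $C_{ac}C'_{bd}$ is negligible.

Together with $|EM_{ab}|\le K\nu_a\nu_b/n^2$, this proves the entrywise bound in (ii). The first inequality in (3.7) follows from $\|\mathbf D\|\le K$. The second follows by applying the first to each entry of $\mathbf Y\mathbf W\mathbf Y'$.

The same argument, with the second part of (3.9), shows for all $a,b,c,d$ that

$$\Big|pEW_{ab}W'_{cd}-\frac p{n^2}EC_{ac}C'_{bd}\Big|\le\frac Kn\big[D_{ad}D_{bc}+D'_{ac}D_{bd}+D_{ac}D'_{bd}+(J_{ab}+J_{cd})J_{ac}J_{bd}\big].$$

The last term accounts for the deleted band. View the bracket as a kernel from $(b,d)$ to $(a,c)$. Its first term is the map $\mathbf Y\mapsto\mathbf D\mathbf Y^t\mathbf D$, of norm at most $K$. Each other term has sum of squares at most $Kn$. This bounds $\mathcal S-\mathcal S^0$. Finally, $\|\mathbf C\|_F\|\mathbf C'\|_F\le Kn$ bounds $\mathcal S^0$. ∎

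**Lemma 3.3.** *Let $\mathbf H$ be a fixed matrix with $\|\mathbf H\|_F\le K$. Uniformly over words $w=\alpha_1\cdots\alpha_m$,*

$$E\|\mathbf H^t\mathbf Z(w)\|_F^2+E\|\mathbf Z(w)\mathbf H\|_F^2\le n^{o(1)},\tag{3.10}$$

$$E\big\|\mathbf H^t\{\mathbf Z(w)-\bar{\mathbf M}^{\alpha_1}\cdots\bar{\mathbf M}^{\alpha_m}\}\mathbf H\big\|_F^2\le n^{-1+o(1)}.\tag{3.11}$$

*If $x$ has homogeneous parts $x^{(m)}$, and the absolute values of its coefficients sum to $n^{o(1)}$, then*

$$\frac1nE\|\mathbf Z(x)\|_F^2\le3\sum_m\Big(\frac p{ny}\Big)^mN(x^{(m)})^2+n^{-1/2+o(1)}.\tag{3.12}$$

*Proof.* Substituting $\mathbf M_j=p^{-1}\bar{\mathbf M}+\mathbf W_j$ gives $\mathbf Z(w)=\sum_{U\subset\{1,\dots,m\}}\mathbf Z_U$. With $s=|U|$,

$$\mathbf Z_U=\frac{p^s}{(p_0)_s}\sum_{(j_l)_{l\in U}\text{ distinct}}\mathbf Y_1\cdots\mathbf Y_m,$$

where $\mathbf Y_l=\mathbf W_{j_l}^{\alpha_l}$ for $l\in U$ and $\mathbf Y_l=\bar{\mathbf M}^{\alpha_l}$ otherwise. Terms using different sets of series are uncorrelated. Hence, for any linear map $\mathcal L$ between matrix spaces,

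$$E\|\mathcal L\mathbf Z_U\|_F^2\le2\,s!\,p^sE\|\mathcal L(\mathbf Y_1\cdots\mathbf Y_m)\|_F^2.$$

By Lemma 3.2, multiplication on either side by $\bar{\mathbf M}$, or by an independent $\sqrt p\,\mathbf W$, increases the mean square Frobenius norm by a factor of at most $K$. Building the product outward from $\mathbf H$ gives (3.10). If $U\ne\emptyset$, build it inward from both copies of $\mathbf H$ and apply the second inequality of (3.7) to one remaining $\mathbf W$. This gives (3.11).

If $U\ne\{1,\dots,m\}$, build the product outward from a factor $\bar{\mathbf M}$. This gives $E\|\mathbf Z_U\|_F^2\le n^{o(1)}$, so these terms are negligible in (3.12).

Let $\mathbf Z^\circ(w)$ be the term with $U=\{1,\dots,m\}$. For words of different lengths these terms are uncorrelated. For two words of length $m$,

$$E\operatorname{tr}\mathbf Z^\circ(w)\mathbf Z^\circ(w')^t=\frac{p^m}{(p_0)_m}\sum_\pi\sum_{a,c}p^mE\prod_{l=1}^m(\mathbf W_l^{\alpha_l})_{a_{l-1}a_l}(\mathbf W_{\pi(l)}^{\alpha'_l})_{c_{l-1}c_l}.$$

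Here $\pi$ ranges over permutations, and the time indices satisfy $c_0=a_0$ and $c_m=a_m$.

Apply Lemma 3.2(ii) to each series and expand. Each of the $2^m$ resulting terms is $(K/n)^m$ times a sum of products of entries of $\mathbf D$. These entries are the edges of a two-regular multigraph on the $2m$ indices. A cycle of length $s$ contributes $\operatorname{tr}\mathbf D^s\le nK^s$.

Each edge joins an index $a_l$ to an index $c_{l'}$, so only $a_0$ and $a_m$ can carry loops. There are therefore at most $m+1$ cycles, and equality requires both loops and all other cycles to have length two. The loop at $a_0$ forces $\pi(1)=1$ and an edge $a_1c_1$. Doubling that edge forces $\pi(2)=2$ and an edge $a_2c_2$, and so on. Thus all permutations other than the identity contribute at most $n^{o(1)}$ in total.

The identity contributes $\operatorname{tr}\mathcal S_1\cdots\mathcal S_m(\mathbf I)$, where $\mathcal S_l$ corresponds to $(\alpha_l,\alpha'_l)$. By Lemma 3.2(iii),

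$$\frac1n\operatorname{tr}\mathcal S_1\cdots\mathcal S_m(\mathbf I)=\Big(\frac pn\Big)^mE\prod_{l=0}^m\frac1n\operatorname{tr}(\mathbf C_l'^t\mathbf C_{l+1})+O(n^{-1/2+o(1)}).$$

Here $\mathbf C_l$ and $\mathbf C'_l$ are computed under $\theta_l$, and $\mathbf C'_0=\mathbf C_{m+1}=\mathbf I$. These Toeplitz matrices are negligible outside the band. By Parseval's identity, the $l$th normalized trace equals the integral over $\omega_l$ in (3.3), up to $O(K/n)$. The right side is therefore $(p/ny)^m\langle w,w'\rangle+O(n^{-1/2+o(1)})$. Summing over pairs of words proves (3.12). ∎

### 3.3. Proof of Theorem 2.1

We continue to condition on the factors. Let $\mathbf H$ have rows $n^{-1/2}(\mathbf f_a-\mathbf f_{a+1})^t\mathbf\Omega^{1/2}$. The definition of $\mathbf\Omega$ does not require (D). We have $\|\mathbf H\|_F\le K$ and

$$\mathbf H\mathbf H^t=n^{-1}E[\mathbf R_\theta^{\psi_1}\mathbf V(\theta)(\mathbf R_\theta^{\psi_1})^t].$$

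Write $\mathbf A_s=\mathbf H\mathbf H^t+\mathbf\Delta_s$. The matrices $\mathbf\Delta_1$ and $\mathbf\Delta_2$ are independent of each other and of the series in $\mathcal G_0$. Lemma 3.2(i) bounds their means, and (3.7) bounds their covariances. For fixed $\mathbf Y,\mathbf Y'$ this gives

$$E(\operatorname{tr}\mathbf\Delta_s\mathbf Y)^2\le\frac Kn\|\mathbf Y\|_F^2,\qquad E(\operatorname{tr}\mathbf\Delta_1\mathbf Y\mathbf\Delta_2\mathbf Y'^t)^2\le\frac K{n^2}\|\mathbf Y\|_F^2\|\mathbf Y'\|_F^2.\tag{3.13}$$

For $x\in\mathcal E$, put $\hat{\mathbf X}=\mathbf H^t\mathbf Z\mathbf H$ and $z=n^{-1/2}\|\mathbf Z\|_F$. The first two terms of (2.6) equal

$$2\operatorname{tr}\hat{\mathbf X}-\|\hat{\mathbf X}\|_F^2+2e_1-e_2-e_3,$$

where

$$e_1=\operatorname{tr}\mathbf\Delta_1\mathbf Z,\qquad e_2=\operatorname{tr}\mathbf\Delta_1\mathbf Z\mathbf\Delta_2\mathbf Z^t,\qquad e_3=\operatorname{tr}\mathbf\Delta_1\mathbf Z\mathbf H\mathbf H^t\mathbf Z^t+\operatorname{tr}\mathbf\Delta_2\mathbf Z^t\mathbf H\mathbf H^t\mathbf Z.$$

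Condition on the series in $\mathcal G_0$ and choose a basis of $\mathbf Z(\mathcal E)$ that is orthonormal for the norm $z$. In this basis, the coefficients of the linear form $e_1$ and the quadratic form $e_2$ have second moments at most $K$, by (3.13). By (2.5), $K(\dim\mathcal E)^2=\lambda^{o(1)}$.

In the basis of words, the quadratic form $e_3$ has $n^{o(1)}$ coefficients. By (3.10) and (3.13), each has mean absolute value at most $n^{-1/2+o(1)}$. Markov's inequality now shows that, with probability tending to one,

$$|e_1|\le\lambda^{1/4}z,\qquad|e_2|\le\lambda^{1/4}z^2,\qquad|e_3|\le n^{-1/4}|x|^2\qquad\text{for all }x\in\mathcal E.\tag{3.14}$$

**Upper bound.** We have $2\operatorname{tr}\hat{\mathbf X}-\|\hat{\mathbf X}\|_F^2=k-\|\mathbf I_k-\hat{\mathbf X}\|_F^2\le k$. On the event (3.14), therefore,

$$\hat\kappa\le k+\sup_{z\ge0}\{2\lambda^{1/4}z-(\lambda-\lambda^{1/4})z^2\}=k+O(\lambda^{-1/2}).$$

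This proves the first assertion.

**Lower bound.** Assume (D). By Lemma 3.1, choose a fixed polynomial $x_0$ with $\mathbf X(x_0)=\mathbf P$ and $(1+C_0)N(x_0)\le1/2$. For large $n$ it belongs to $\mathcal P$, so $x=x_0(\alpha_0x_0)^{r-1}$ belongs to $\mathcal E$. By (3.4),

$$\mathbf X(x)=\mathbf P,\qquad N(x)\le2^{-r}.$$

The words of $x$ have length at most $Cr$, and the absolute values of its coefficients sum to at most $C^r=n^{o(1)}$. By (3.12),

$$Ez^2\le e^{o(r)}4^{-r}+n^{-1/2+o(1)}.$$

Hence $\lambda z^2\to0$ in probability, and $n^{-1/4}|x|^2\to0$. At this $x$, both penalties and all three errors in (3.14) tend to zero.

It remains to identify $\hat{\mathbf X}$. For each word $w$ of $x$, (3.11) and Lemma 3.2(i) allow us to replace $\mathbf H^t\mathbf Z(w)\mathbf H$ by

$$E\Big[\mathbf H^t\prod_{l=1}^m\big\{n^{-1}\mathbf R_{\theta_l}^{u_l}\mathbf V(\theta_l)(\mathbf R_{\theta_l}^{v_l})^t\big\}\,\mathbf H\Big],\tag{3.15}$$

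with root mean square error $n^{-1/2+o(1)}$.

Only a fixed finite set of letters occurs. Each matrix $n^{-1}(\mathbf R_\theta^v)^t\mathbf R_{\theta'}^u$ is therefore a combination, with bounded coefficients, of a fixed finite set of sample auto-covariances of the factors. By (C) and (3.1), on a set of factor paths of probability tending to one,

$$n^{-1}(\mathbf R_\theta^v)^t\mathbf R_{\theta'}^u=\int G_\theta^{vS}\,\mathbf F\,G_{\theta'}^{Su}\,d\omega+O(n^{-\delta/4}),$$

uniformly in $\theta,\theta'$. The two end factors of (3.15) are treated in the same way, with $\zeta\mathbf\Omega^{1/2}$ and $\bar\zeta\mathbf\Omega^{1/2}$ in place of the missing densities.

Thus (3.15) equals $\mathbf X(w)+O(C^rn^{-\delta/4})$. Summing over the words of $x$ gives $\hat{\mathbf X}\to\mathbf P$ in probability. Hence $\hat\kappa\ge\operatorname{rank}\mathbf P-o_P(1)\ge k^*-o_P(1)$. ∎

### 3.4. Proof of Theorem 2.2

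**Lemma 3.4.** *The linear errors (2.1) are exponentially mixing, uniformly in $\theta$, and satisfy (D) with the information spectrum (2.2).*

*Proof.* Let $\varphi=-g'/g$. For a test function $\psi$, integration by parts gives

$$E_\theta[\psi\,\varphi(\eta_l)]=\sum_{i\ge l}c_{i-l}E_\theta[\partial\psi/\partial\epsilon_i].$$

Multiply by $a_l$ and sum over $l\ge0$. This shows that $S=\sum_la_l\varphi(\eta_l)$ is the score, and (2.2) follows.

Mixing is classical (Pham and Tran, 1985). For uniformity, let $d_i=\sum_{l\ge i}c_l\eta_{i-l}$ be the contribution to $\epsilon_i$ of the innovations up to time zero. Adding $(d_i)_{i\ge h}$ to the series amounts to translating the later innovations by a total amount of at most $C\sum_{i\ge h}|d_i|$. Translating one innovation by $s$ costs at most $|s|\sqrt{I_\theta}$ in total variation. The mixing coefficient at lag $h$ is therefore at most

$$CE_\theta\min\Big(1,\sum_{i\ge h}|d_i|\Big)\le C\sum_{i\ge h}E_\theta|d_i|^\delta\le Ce^{-\delta^2h}.\qquad∎$$

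We prove contiguity with $\theta_1,\dots,\theta_p$ included in the observation.

**Step 1: reduction to $\|\mathcal T\|^2<y$.** Given the $\theta_j$, the Gaussian factors and loadings of different blocks are independent. Adding the signal of the blocks of strength above $y$ is therefore the same Markov kernel under both laws, and a common kernel preserves contiguity. We may thus assume that all blocks have strength below $y$, so that $P_n^*$ is the law of the errors alone.

The operator $\mathcal T$ acts separately on the parts of $\mathbf Q$ indexed by pairs of blocks. Let $\mathbf Y(\theta)$ and $\mathbf Q(\omega)$ be supported on one such pair. Put $\mathbf G=\mathbf V^{1/2}\mathbf F^{1/2}$ and $|\mathbf Q|=(\mathbf Q^*\mathbf Q)^{1/2}$. Singular value decompositions of $\mathbf Y$ and $\mathbf Q$ give

$$2|\operatorname{tr}\mathbf Y^*\mathbf G\mathbf Q\mathbf G^*|\le\operatorname{tr}|\mathbf Y^*|\mathbf G|\mathbf Q^*|\mathbf G^*+\operatorname{tr}|\mathbf Y|\mathbf G|\mathbf Q|\mathbf G^*.$$

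Each term on the right involves a single block. Integrating against $\mathcal I_\theta(\omega)$ yields $\|\mathcal T\|^2=\max_{\mathcal V}\rho(\mathcal V)<y$.

**Step 2: the likelihood ratio.** Let $\mathbf U$ be the $n\times k$ matrix with rows $\mathbf f_i^t$. Let $\mathbf L_j$ be the lower triangular Toeplitz matrix of the filter $a$ of series $j$, and put

$$s_{\cdot j}=p^{-1/2}\mathbf L_j\mathbf U\beta_j.$$

The data arise from (2.1) on replacing $\eta_{ij}$ by $\eta_{ij}+s_{ij}$ for $1\le i\le n$. It suffices to prove contiguity for this array of translated innovations.

Define

$$\Lambda_\theta(s,s')=\log\int\frac{g(x-s)g(x-s')}{g(x)}\,dx.$$

By (E), $|\log\{g(x-s)/g(x)\}-s\varphi(x)|\le Ms^2/2$. Hence $E_\theta e^{s\varphi(\eta_0)}\le e^{Ms^2/2}$ for all $s$.

On $[-1,1]^2$, the derivatives of the integrand up to order four are bounded by $Cg(1+|\varphi|)^4e^{2|\varphi|}$. The integral is at least $e^{-M}$, by Jensen's inequality. Since $\Lambda_\theta$ is symmetric and vanishes on both axes, we obtain, uniformly in $\theta$,

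$$\Lambda_\theta(s,s')=I_\theta ss'+b_\theta(s^2s'+ss'^2)+O(s^4+s'^4),\qquad|b_\theta|\le C.\tag{3.16}$$

Let $(\mathbf U',\beta')$ be an independent copy of the factors and loadings given the $\theta_j$. Let $\mathcal H$ be an event determined by $\mathbf U$ and the $(\theta_j,\beta_j)$, and let $\mathcal H'$ be the same event for the copy. The law of the translated array, restricted to $\mathcal H$, has a density with respect to the untranslated law. Its second moment is

$$\mathcal M=E\Big[\mathbf 1_{\mathcal H}\mathbf 1_{\mathcal H'}\exp\sum_{i,j}\Lambda_{\theta_j}(s_{ij},s'_{ij})\Big].$$

By the Cauchy–Schwarz inequality,

$$P_n(\mathcal C_n)\le P(\mathcal H^c)+\{\mathcal M\,P_n^*(\mathcal C_n)\}^{1/2}.$$

We need an event with $P(\mathcal H)\to1$ and $\mathcal M=O(1)$.

**Step 3: the bilinear term.** Put $\mathbf K_j=I_{\theta_j}\mathbf L_j^t\mathbf L_j$ and $\mathbf V_j=\mathbf V(\theta_j)$. Write $\beta_j=\mathbf V_j^{1/2}\xi_j$ with independent standard normal vectors $\xi_j$. Then

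$$\Sigma_2:=\sum_{i,j}I_{\theta_j}s_{ij}s'_{ij}=\sum_j\xi_j^tq_j,\qquad q_j=p^{-1}\mathbf V_j^{1/2}\mathbf U^t\mathbf K_j\mathbf U'\beta'_j.$$

Given the $\theta_j$ and the copy, $(q_j)$ is a centered Gaussian vector independent of $(\xi_j)$. Its covariance matrix $\mathbf\Xi'$ has blocks

$$\mathbf\Xi'_{jl}=p^{-2}\mathbf V_j^{1/2}\Big[\sum_{i,i'}(\mathbf K_j\mathbf U'\beta'_j)_i\,\mathbf\Gamma_{i'-i}\,(\mathbf K_l\mathbf U'\beta'_l)_{i'}\Big]\mathbf V_l^{1/2}.$$

Whenever $\vartheta^2\|\mathbf\Xi'\|<1$, the conditional expectation of $e^{\vartheta\Sigma_2}$ equals

$$\det(\mathbf I-\vartheta^2\mathbf\Xi')^{-1/2}.\tag{3.17}$$

Each entry of the bracket is a Gaussian quadratic form in $\mathbf U'$ with variance $O(n)|\beta'_j|^2|\beta'_l|^2$, because all the Toeplitz matrices involved have bounded norms. Its mean is a combination of traces of products of Toeplitz matrices, whose coefficients are dominated by one summable sequence. Up to $o(n)|\beta'_j||\beta'_l|$, uniformly in the $\theta$'s, the mean of the bracket is therefore

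$$n\int\mathcal I_{\theta_j}\mathcal I_{\theta_l}\,(\beta_l'^t\mathbf F\beta'_j)\,\mathbf F\,d\omega.$$

Define operators into $\mathbb C^k$ by

$$\mathcal B_j\mathbf Q=\int\mathcal I_{\theta_j}\mathbf V_j^{1/2}\mathbf F^{1/2}\mathbf Q\,\mathbf F^{1/2}\beta'_j\,d\omega.$$

Summing the squared errors over $j,l$ shows that

$$\big\|\mathbf\Xi'-np^{-2}(\mathcal B_j\mathcal B_l^*)_{j,l}\big\|_F\to0\quad\text{in probability}.$$

The second matrix has the same norm as $np^{-2}\sum_j\mathcal B_j^*\mathcal B_j$. The summands are i.i.d. Hilbert–Schmidt operators with integrable norm. Their mean is $\mathcal T^*\mathcal T$, because $E|\mathcal B_j\mathbf Q|^2=\|\mathcal T\mathbf Q\|^2$. The law of large numbers in Hilbert space gives

$$\|\mathbf\Xi'\|\to\|\mathcal T\|^2/y<1\quad\text{in probability}.\tag{3.18}$$

**Step 4: the remaining terms.** Fix $\varrho\in(\|\mathcal T\|^2/y,1)$ and $\vartheta>1$ with $\vartheta^2\varrho<1$. For a large constant $C_1$, let

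$$\mathcal H_0=\Big\{\max_{i,j}|s_{ij}|\le1,\ \ \sum_i|\mathbf f_i|^4\le C_1n,\ \ \sum_j|\beta_j|^6\le C_1p\Big\}.$$

Let $\mathcal H=\mathcal H_0\cap\{\|\mathbf\Xi\|\le\varrho\}$, where $\mathbf\Xi$ is defined as $\mathbf\Xi'$ with the unprimed variables. Gaussian tail bounds, the ergodic theorem and (3.18) give $P(\mathcal H)\to1$.

On $\mathcal H'$ we have $\operatorname{tr}\mathbf\Xi'\le Cp^{-2}\|\mathbf U'\|_F^2\sum_j|\beta'_j|^2\le C$. By (3.17),

$$E[\mathbf 1_{\mathcal H'}e^{\vartheta\Sigma_2}]\le C.\tag{3.19}$$

On $\mathcal H_0$, Young's inequality gives $\sum_i|s_{ij}|^d\le Cn^{1-d/2}|\beta_j|^d$ for $d=3,4$. On $\mathcal H_0\cap\mathcal H'_0$, the remainders in (3.16) therefore sum to $O(1)$. On the same event, the cubic terms $\Sigma_{3j}=b_{\theta_j}\sum_is_{ij}^2s'_{ij}$ satisfy

$$\sum_j\Sigma_{3j}^2\le\frac Cn\sum_j|\beta_j|^4|\beta'_j|^2\le C.$$

Changing the sign of $\beta'_j$ changes the sign of $\Sigma_{3j}$ and preserves both the joint law and $\mathcal H'_0$. Averaging over independent signs gives, for every fixed $R$,

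$$E\Big[\mathbf 1_{\mathcal H_0}\mathbf 1_{\mathcal H'_0}\exp\Big(R\sum_j\Sigma_{3j}\Big)\Big]\le e^{CR^2}.\tag{3.20}$$

By symmetry, the same bound holds for the other cubic term. Apply Hölder's inequality with exponents $\vartheta,R,R$, where $1/\vartheta+2/R=1$. Then (3.16), (3.19) and (3.20) yield $\mathcal M=O(1)$, which proves contiguity.

Assertion 1 follows by taking $\mathcal C_n=\{\tilde k>k^*\}$. Theorem 2.1, applied to the model $P_n^*$ with its $k^*$ factors, gives $P_n^*(\hat k>k^*)\to0$. Hence $P_n(\hat k>k^*)\to0$. Applied to $P_n$, the same theorem gives $P_n(\hat k<k^*)\to0$. This proves assertion 2. ∎
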